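# The Slowest Depth Degeneracy: Optimal Angles in ReLU Networks with Arbitrary Symmetric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ReLU network with Gaussian weights, the angle between two inputs shrinks like $1/L$ with the depth $L$. We determine how far this depth degeneracy can be slowed by choosing another weight distribution. Each layer of a width $n$ network may have i.i.d. weights from any symmetric law with the He variance. We prove that whenever the two signals keep norms of order one, their angle is at most $n/L^2$, up to logarithms. We also construct an initialization that attains the angle $\min\{1,n/L^2\}$ at all depths up to a constant multiple of $n$. Degeneracy can therefore be postponed to depth $\sqrt n$, and no further, up to logarithms. The upper bound needs no moment beyond the variance. It rests on a local limit estimate for products of random matrices that holds uniformly over the laws of their entries.

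## 1 Introduction

A randomly initialized ReLU network pushes its inputs towards a common direction. Jakub and Nica (2024) described this *depth degeneracy* at finite width $n$. For Gaussian weights, they found that the angle $\theta_\ell$ between two inputs approximately follows the rule

$$\ln\sin^2\theta_{\ell+1}\approx\ln\sin^2\theta_\ell-\frac{2}{3\pi}\theta_\ell-\frac2n. \tag{1}$$

The angle is thus about $3\pi/L$ at depths $1\ll L\ll n$, and it decays exponentially afterwards.

Well known remedies change the activation function (Martens et al., 2021; Li et al., 2022) or make the weights dependent (Balduzzi et al., 2017; Singh and Sreejith, 2021). We keep the ordinary ReLU and independent weights, and ask how much can be gained by changing only their distribution. The central limit theorem suggests that nothing can be gained. Once the distribution may depend on $n$, however, the gain can be as large as a factor of $\sqrt n$.

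### 1.1 Main Results for the Angle $\theta_L$

Let $x_\alpha,x_\beta$ be unit inputs, and let $\varphi^\ell_\alpha,\varphi^\ell_\beta\in\mathbb R^n$ be their images in layer $\ell$ of a bias-free ReLU network (see Table 1).

**Definition 1.** In a *symmetric He initialization*, all weights are independent, and those of layer $\ell$ share a symmetric law of variance $2/n$. This law may depend on $\ell$, $n$ and $L$.

The variance is that of He et al. (2015). The class includes Gaussian, uniform, binary, sparse and finite-variance heavy-tailed weights. We measure degeneracy by the area spanned by the two signals,
$$A_\ell:=\|\varphi^\ell_\alpha\|\,\|\varphi^\ell_\beta\|\sin\theta_\ell .$$

**Theorem 1 (Every initialization degenerates).** *There is an absolute constant $C$ such that, for all $n\ge2$, all $L\ge1$, all unit inputs and every symmetric He initialization,*
$$\mathbf E\sqrt{A_L}\le C(\ln n)^{5/2}\,\frac{\sqrt n}{L}\,e^{-L/(8n)}.$$
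*In particular, for every $\lambda>0$,*
$$\mathbf P\left(\|\varphi^L_\alpha\|\ge\tfrac12,\ \ \|\varphi^L_\beta\|\ge\tfrac12,\ \ \theta_L\ge\lambda\,\frac{n(\ln n)^5}{L^2}\right)\le\frac{C}{\sqrt\lambda}.$$

**Theorem 2 (The bound is attained).** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Whenever $1\le L\le c_\varepsilon n$, there is a symmetric He initialization such that any two unit inputs satisfy, with probability at least $1-\varepsilon$,*
$$\|\varphi^L_\alpha\|,\|\varphi^L_\beta\|\in[\tfrac12,2],\qquad \theta_L\ge c_\varepsilon\min\left\{\theta_0,\frac n{L^2}\right\}.$$
*Each of its layers is either Gaussian or has weights taking three values.*

#### 1.1.1 Consequences and Comparison to Previous Work

For orthogonal inputs, the best angle compatible with norms of order one is therefore $\min\{1,n/L^2\}$, up to a factor $(\ln n)^5$. We do not know whether this factor can be removed. At depth $\sqrt n$, Gaussian weights fall short of the best angle by a factor of order $\sqrt n$. They become nearly optimal only when the depth is comparable to the width.

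The $3\pi/L$ law comes from iterating the kernel of Cho and Saul (2009); see Hayou et al. (2019). At finite width, Li and Nica (2024) obtained a diffusion limit for the rescaled correlation. Matzberger and Prochno (2026) showed that the $3\pi/L$ law holds for antipodal inputs throughout $1\ll L\ll n$. These results are for Gaussian weights.

Work on other weights has mostly established universality. Tsuchida et al. (2018) recover the Gaussian kernel at infinite width. Hanin and Nica (2020) show that the log-normal behaviour of norms is essentially the same for every fixed atomless symmetric law with finite moments. Theorem 2 shows that universality fails for the angle when the law may vary with $n$, even with stable norms. Its ingredients have precedents in sparse initialization (Martens, 2010) and in critical branching in feedforward spiking networks (Cayco-Gajic and Shea-Brown, 2013).

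We know of no earlier bound, uniform over weight laws, that takes effect before depth $n$. The loss of all active neurons, studied for general symmetric laws by Lu et al. (2018), requires depth exponential in $n$ when the laws are continuous. The Cauchy–Binet computation of Jakub and Nica does extend to all our laws, but it gives only the factor $e^{-L/(4n)}$ (Section 2.1).

#### 1.1.2 Why the norms appear

Theorem 1 becomes false if $A_L$ is replaced by $\sin\theta_L$.

**Proposition 1.** *For all $n\ge2$, $L\ge1$ and $\varepsilon>0$, there is a symmetric He initialization under which the inputs $e_1,e_2$ have nonzero images with $\theta_L>\pi/2-\varepsilon$, with probability at least $(1-n^{-1}-2^{1-n})^L-\varepsilon$.*

The angle alone can thus survive to depth $n$. By Theorem 1, the norms must then vanish.

### 1.2 The Origin of the Rate $n/L^2$

The following heuristic is not used in the proofs. Suppose that a fraction $p$ of the neurons carries the signal. The ReLU pulls two inputs together only at neurons that receive several signals, so the drift in (1) is multiplied by $p$. Meanwhile the effective width drops to $pn$. One expects

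$$\ln\sin^2\theta_{\ell+1}\approx\ln\sin^2\theta_\ell-c\,p\,\theta_\ell-\frac{c'}{pn}. \tag{2}$$

The last term is harmless over $L$ layers when $p\gtrsim L/n$. The angle is then about $1/(pL)\lesssim n/L^2$.

### 1.3 Outline

Section 2 compares the ReLU network to a linear one. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Appendix A contains the supporting calculations and the proof of Proposition 1.

## 2 ReLU Networks with Symmetric Weights

| Symbol | Definition |
|---|---|
| $\varphi$, $s_-$ | Entrywise ReLU, and $s_-=\max\{-s,0\}$ |
| $W^\ell$ | Weight matrix of layer $\ell$, with $n$ rows |
| $\varphi^\ell_\alpha$ | $\varphi^0_\alpha=x_\alpha$ and $\varphi^\ell_\alpha=\varphi(W^\ell\varphi_\alpha^{\ell-1})$, and likewise for $\beta$ |
| $\theta_\ell$ | Angle between $\varphi^\ell_\alpha$ and $\varphi^\ell_\beta$, set to $0$ if either vanishes |
| $D^\ell$ | Independent diagonal masks with i.i.d. Bernoulli$(1/2)$ entries |
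| $B_{a,\ell}$ | Masked linear network $D^\ell W^\ell\cdots D^{a+1}W^{a+1}$, with $B_{a,a}=I$ |
| $c$, $C$ | Positive absolute constants that may change between lines |

*Table 1: Notation.*

### 2.1 Expected Values in One Layer

Fix $x,y$, and put $x'=\varphi(Wx)$ and $y'=\varphi(Wy)$. Let $(z,\hat z)$ be the two pre-activations of one neuron. This pair has the same law as $(-z,-\hat z)$, and
$$\varphi(z)\varphi(\hat z)+\varphi(-z)\varphi(-\hat z)=z\hat z+(z\hat z)_-.$$
Hence

$$\mathbf E\|x'\|^2=\|x\|^2,\qquad \mathbf E\langle x',y'\rangle=\langle x,y\rangle+\frac n2\,\mathbf E(z\hat z)_-. \tag{3}$$

The neurons are i.i.d. By the Cauchy–Binet formula, the squared area spanned by $x',y'$ therefore has mean $(1-\frac1n)\big(\|x\|^2\|y\|^2-(\mathbf E\langle x',y'\rangle)^2\big)$. Inner products are nonnegative from layer 1 on, so Jensen's inequality gives

$$\mathbf E\big[\sqrt{A_{\ell+1}}\,\big|\,\varphi^\ell_\alpha,\varphi^\ell_\beta\big]\le e^{-1/(4n)}\sqrt{A_\ell},\qquad \ell\ge1. \tag{4}$$

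### 2.2 Comparison to a Masked Linear Network

Hanin and Nica (2020) used the masked network to describe the Jacobian at one input. For two inputs it gives inequalities. We prove them by a neuron-by-neuron swap, as in the contraction principle (Ledoux and Talagrand, 1991).

**Lemma 1.** *Let $x_\ell,y_\ell$ be the images of fixed vectors $x,y$ after $\ell$ ReLU layers. For $\lambda\ge0$,*
$$\mathbf E\|y_\ell-\lambda x_\ell\|\le\mathbf E\|B_{0,\ell}(y-\lambda x)\|, \tag{5}$$
$$\mathbf E\langle x_\ell,y_\ell\rangle\ge\langle x,y\rangle+\mathbf E\sum_i\big((B_{0,\ell}x)_i(B_{0,\ell}y)_i\big)_-. \tag{6}$$

*Proof.* Consider the functions $\Psi(X,Y)=\|Y-\lambda X\|$ and $\Psi(X,Y)=-\langle\varphi(X),\varphi(Y)\rangle$. For both, $f(s,t)=\Psi(X+sg,Y+tg)$ is submodular for all vectors $X,Y,g$. In the first case, $f$ is a convex function of $t-\lambda s$. In the second, $-f$ is a sum of products of two functions that are monotone in the same direction.

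Let $G$ be a random matrix, independent of $W$ and $D$, whose law is invariant under sign changes of its columns. We claim that
$$\mathbf E\,\Psi(G\varphi(Wx),G\varphi(Wy))\le\mathbf E\,\Psi(GDWx,GDWy).$$
Replace the ReLU by a mask at one neuron at a time, conditioning on its pre-activations $(z,\hat z)$ up to a common sign. By the invariance of $G$, the output of the neuron also matters only up to a common sign.

If $z\hat z\ge0$, both versions output $\pm(z,\hat z)$ or $(0,0)$, with equal probabilities. If $z>0>\hat z$, the ReLU outputs $\pm(z,0)$ or $\pm(0,\hat z)$, while the mask outputs $\pm(z,\hat z)$ or $(0,0)$. Submodularity gives $f(z,0)+f(0,\hat z)\le f(z,\hat z)+f(0,0)$, which proves the claim.

Now apply the claim layer by layer, working backwards. For (5), start at layer $\ell$, with $G$ a diagonal matrix of random signs. For (6), start at layer $\ell-1$ with $G=W^\ell$, and finish with (3). ∎

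## 3 The Bound for All Initializations

### 3.1 Statement of the Key Result and Outline of Method

By (5), fluctuations of norms in the masked network shrink the area. By (6), so do neurons at which the two inputs have opposite signs. The next result says that one of these two effects is always present. Its weight matrices are all $n\times n$.

**Proposition 2 (Stable norms force sign changes).** *Let $n$ be large and $(\ln n)^2/n\le\theta_*\le1$. There are an integer $M\le C\sqrt{n\theta_*}\,(\ln n)^{3/2}$ and a number $\epsilon\asymp\theta_*/\ln n$, depending only on $n$ and $\theta_*$, with the following property. Suppose that $x,u\in\mathbb R^n$ are orthonormal and*
$$\mathbf E\|B_{0,M}x\|\ge1-\epsilon,\qquad \mathbf E\|B_{0,M}u\|\ge1-\epsilon. \tag{7}$$
*Let $y=x\cos\theta+u\sin\theta$ with $\theta_*\le\theta\le\pi/2$. Then, for some $\ell\le M$,*
$$\mathbf E\sum_i\big((B_{0,\ell}x)_i(B_{0,\ell}y)_i\big)_-\ge c\,\theta^3.$$

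A sign change requires the values of a neuron to fall in a wedge of angle $\theta$. Discrete weights can miss such a wedge entirely, so we must show that the values become smooth at scale $\theta$. We first deduce Theorem 1. We then use (7) to cut the network into blocks with small entries. The later blocks make each neuron a sum of many terms, and the earlier blocks let us bound its characteristic function at high frequencies.

### 3.2 Decay of the Area – Proof of Theorem 1

Let $x,y$ be unit vectors at angle $\theta\in[\theta_*,\pi/2]$, and write $y=x\cos\theta+u\sin\theta$. Let $A$ be the area after $M$ ReLU layers. For every $\lambda\ge0$,
$$\mathbf E\sqrt A\le\big(\mathbf E\|x_M\|\cdot\mathbf E\|y_M-\lambda x_M\|\big)^{1/2}.$$

If (7) fails, take $\lambda=\cos\theta$ and apply (5) to both factors. Both expectations in (7) are at most 1, so $\mathbf E\sqrt A\le\sqrt{(1-\epsilon)\sin\theta}$.

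If (7) holds, take $\lambda=\mathbf E\langle x_M,y_M\rangle$. Proposition 2, (6) and (3) give $\lambda\ge\cos\theta+c\theta^3$. Therefore
$$\mathbf E\|y_M-\lambda x_M\|^2=1-\lambda^2\le(1-c\theta_*)\sin^2\theta.$$
For large $n$, both cases yield $\mathbf E\sqrt A\le(1-\epsilon/2)\sqrt{\sin\theta}$.

Put $Y_\ell=\mathbf E\sqrt{A_\ell}\le1$, and condition on a layer $\ell\ge1$. On $\{\theta_\ell\ge\theta_*\}$, use homogeneity and the bound just proved. The complement contributes at most $\sqrt{\theta_*}$ to $Y_\ell$, and there we use (4). This gives
$$Y_{\ell+M}-\sqrt{\theta_*}\le(1-\epsilon/2)\big(Y_\ell-\sqrt{\theta_*}\big).$$

With $\sqrt{\theta_*}=2^{-j-2}$, the bound $Y\le2^{-j}$ improves to $Y\le2^{-j-1}$ within
$$\lceil3/\epsilon\rceil M\le C2^j\sqrt n(\ln n)^{5/2}$$
layers. Summing over $j<J$, we get $Y_L\le2^{-J}$ whenever $C2^J\sqrt n(\ln n)^{5/2}\le L\le n$. These inequalities also keep every $\theta_*$ that was used in the allowed range.

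This proves the first claim for $L\le n$, since small $L$ and bounded $n$ are covered by $Y_L\le1$. For $L>n$, apply (4) from layer $n$ on. The second claim follows from Markov's inequality, because $\theta_L\le\pi/2$. ∎

### 3.3 Cutting the Network into Blocks

For the rest of Section 3 we assume (7). Set $C_0=64\cdot24^2$ and
$$\delta=c_1\theta_*,\qquad R=\lceil2\log_2n\rceil,\qquad m=\big\lceil\sqrt{128\,C_0\,n\delta\ln n}\,\big\rceil,$$
$$\eta=m^2/n,\qquad M=(2R+1)m+2,\qquad \epsilon=c_2\delta/R.$$
The constant $c_2$ is fixed in Lemma 3, and $c_1\le1/64$ is fixed in Section 3.6. No constant in Lemmas 2–5 depends on $c_1$. For large $n$, we have $m\le n$ and $\epsilon\ge1/n$, and $\delta/\eta$ is as small as we like.

We use the convex functions $\omega(s)=s^2/(1+|s|)$ and $\omega_\lambda(t)=\omega(\lambda t)/\lambda$. They satisfy
$$\omega(s+s')\le2\omega(s)+2\omega(s'),\qquad \tfrac12t\min\{1,\lambda t\}\le\omega_\lambda(t)\le t\min\{1,\lambda t\}\quad(t\ge0).$$
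The next lemma is a square function estimate in the spirit of Burkholder (1966). It is proved in Appendix A.1.

**Lemma 2.** *Let $V_0,\dots,V_N$ be random matrices with $n$ rows. Suppose that, for $k\ge1$ and given the past, the rows of $V_k$ are i.i.d., each vanishes with probability at least $1/2$, and $V_k^TV_k$ has mean $V_{k-1}^TV_{k-1}$. Let $t_{k,i}$ be the squared row norms and $X_k=\sum_it_{k,i}$. Assume that $\bar X:=\mathbf EX_0\le1$, and put $\mathcal V=\mathbf E\,\omega(X_N-\bar X)$. Then:*

*(i) for every $m$-element set $I\subset\{1,\dots,N\}$, we have $\frac1m\sum_{k\in I}\mathbf E\sum_i\omega_m(t_{k,i})\le C\mathcal V$;*

*(ii) for every $k$, we have $\mathbf E\min\{1,\|V_k^TV_k-V_0^TV_0\|_F^2\}\le C\mathcal V$.*

Let $V$ be the $n\times2$ matrix $(x,u)/\sqrt2$. From now on, $t_{\ell,i}$ denotes the squared norm of row $i$ of $B_{0,\ell}V$, and $f(\ell):=\mathbf E\sum_i\omega_m(t_{\ell,i})$. For a block $B=B_{a,\ell}$ with squared row norms $Q_i$ and squared column norms $P_j$, define
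$$H_{ij}=\eta B_{ij}^2+\frac mnQ_i+\frac mnP_j,\qquad d(B)=\epsilon+\frac1n\,\mathbf E\sum_{i,j}B_{ij}^2\min\{1,H_{ij}\}.$$

**Lemma 3.** *For $1\le a\le\ell\le M$ and every unit vector $w\in\mathrm{span}(x,u)$,*
$$\mathbf E\,\omega\big(\|B_{a,\ell}\|_F^2/n-1\big)\le8\epsilon, \tag{8}$$
$$\mathbf E\min\{1,\|B_{a,\ell}^TB_{a,\ell}/n\|_F^2\}\le C\epsilon,\qquad \mathbf P\big(\|B_{0,\ell}w\|^2<\tfrac34\big)\le C\epsilon. \tag{9}$$
*If $c_2$ is small enough, there are layers $2\le\ell_0<\dots<\ell_{2R}<M$ such that the blocks $B_k:=B_{\ell_{k-1},\ell_k}$ satisfy*
$$\sum_{k=0}^{2R}f(\ell_k)+\sum_{k=1}^{2R}d(B_k)\le\delta. \tag{10}$$

*Proof.* For $X\ge0$ we have $\omega(X-1)\le4(\sqrt X-1)^2$. If $\mathbf EX=1$, this gives $\mathbf E\,\omega(X-1)\le8(1-\mathbf E\sqrt X)$. By (7) and convexity, $X:=\|B_{0,M}V\|_F^2$ satisfies $\mathbf E\,\omega(X-1)\le8\epsilon$.

Since $\mathbf E[B_{\ell,M}^TB_{\ell,M}]=I$ and $\mathbf E[B_{0,a}VV^TB_{0,a}^T]=I/n$, we have $\mathbf E[X\mid B_{a,\ell}]=\|B_{a,\ell}\|_F^2/n$. Jensen's inequality gives (8). Lemma 2(ii), applied to $V_k=B_{a,a+k}/\sqrt n$ and to $V_k=B_{0,k}V$, gives (9).

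For (10), we apply Lemma 2(i) three times. Let $I_k=\{km+2,\dots,(k+1)m+1\}$ for $0\le k\le2R$.

*Rows.* Taking $V_k=B_{0,k}V$ shows that $f$ has average at most $C\epsilon$ on each of these windows.

*Columns.* Let $P^{\ell}_j$ be the squared column norms of $B_{\ell,M}$, and put $g(\ell)=\mathbf E\sum_j\omega_m(P_j^\ell/n)$. Take
$$V_k=\sqrt{2/n}\,D^{M-k}B_{M-k,M}^T,\qquad 0\le k\le M-2,$$
so that $V_{k+1}=D^{M-k-1}(W^{M-k})^TV_k$. The last squared norm is a conditional expectation of $\|B_{1,M}\|_F^2/n$, so $\mathcal V\le8\epsilon$. Averaged over its mask, the squared norm of row $j$ of $V_{M-\ell}$ equals $P_j^\ell/n$. By Jensen's inequality, $g$ has average at most $C\epsilon$ on each window.

*Entries.* Fix $a$, and take $V_k=\sqrt{m/n}\,B_{a,a+k}e_1$ for $0\le k\le M-a$. Here $\mathcal V\le4\,\mathbf E\,\omega(mP_1^a/n)=4\frac mn g(a)$. Also, $\omega_m(\frac mns)=\frac mn\omega_\eta(s)$. Hence $\mathbf E\sum_i\omega_\eta((B_{a,\ell})_{i1}^2)$ has average at most $Cg(a)$ as $\ell$ ranges over any window after $a$.

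For $B=B_{a,\ell}$, we have $Q_i/n=\mathbf E[t_{\ell,i}\mid B]$ and $P_j=\mathbf E[P_j^a\mid B]$. Thus
$$d(B)\le\epsilon+2\,\mathbf E\sum_i\omega_\eta(B_{i1}^2)+2f(\ell)+2g(a).$$
If the $\ell_k\in I_k$ are chosen independently and uniformly, the left side of (10) has mean at most $CR\epsilon=Cc_2\delta$. Some choice therefore satisfies (10). ∎

Let $\tilde B$ be $B$ with the entries for which $H_{ij}>1$ set to zero. Write $\tilde Q_i,\tilde P_j$ for its squared row and column norms. The definition of $d=d(B)$ gives

$$\mathbf E\|B-\tilde B\|_F^2\le nd,\qquad \mathbf E\sum_{i,j}\tilde B_{ij}^4\le\frac{nd}\eta,\qquad \mathbf E\sum_i\tilde Q_i^2\le\frac{n^2d}m,\qquad \mathbf E\sum_j\tilde P_j^2\le\frac{n^2d}m. \tag{11}$$

The law of the pair $(B,\tilde B)$ is invariant under signed permutations of rows and of columns.

### 3.4 Rows of the Later Blocks

Call a vector $b\ne0$ *spread* if the coordinates with $b_j^2\le C_0\frac\delta m\|b\|^2$ carry at least half of $\|b\|^2$.

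**Lemma 4.** *Every row $b$ of $B_{2R}\cdots B_{R+1}$ satisfies $\mathbf E[\|b\|^2;\ b\text{ is spread}]\ge1/2$.*

*Proof.* Let $\tilde b$ be the same row of $\tilde B_{2R}\cdots\tilde B_{R+1}$. Expand both products over paths of indices. Distinct paths are orthogonal by sign invariance, so
$$\mathbf E\|b-\tilde b\|^2=1-\prod_{k>R}\frac{\mathbf E\|\tilde B_k\|_F^2}n\le\delta.$$
For a fixed vector $v$, invariance and (11) give $\mathbf E\|\tilde B_k^Tv\|^2\le\|v\|^2$ and
$$\mathbf E\|\tilde B_k^Tv\|_4^4\le\frac\delta\eta\|v\|_4^4+\frac{6\delta}m\|v\|^4.$$
Hence $\mathbf E\|\tilde B_k^Tv\|_4^2\le\frac12\|v\|_4^2+\sqrt{6\delta/m}\,\|v\|^2$. Iterating $R$ times from a coordinate vector gives
$$\mathbf E\|\tilde b\|_4^2\le2^{-R}+2\sqrt{6\delta/m}\le6\sqrt{\delta/m}.$$

The events $\{\|b-\tilde b\|^2>\|b\|^2/16\}$ and $\{\|\tilde b\|_4^2>24\sqrt{\delta/m}\,\|b\|^2\}$ therefore each contribute at most $1/4$ to $\mathbf E\|b\|^2=1$. Suppose that neither occurs and $b\ne0$. Put $\beta=C_0\frac\delta m\|b\|^2$. Any coordinate with $b_j^2>\beta$ obeys
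$$b_j^2\le4(b_j-\tilde b_j)^2+16\,\tilde b_j^4/\beta.$$
These bounds sum to at most $\|b\|^2/2$, so $b$ is spread. ∎

### 3.5 The Characteristic Function of a Neuron

**Lemma 5.** *Fix a spread vector $b$ with $\|b\|^2=n$ and a unit vector $w\in\mathrm{span}(x,u)$. For $|t|\le n^2$,*
$$0\le\mathbf E\cos\big(t\langle b,B_{0,\ell_R}w\rangle\big)\le e^{-t^2/32}+C\delta.$$

The idea is that deleting neurons can only increase this characteristic function. Deleting three quarters of the squared norm has the effect of halving the frequency, and the next block spreads out what remains. Discarding variables to bound a characteristic function is a classical device for quadratic forms (Götze, 1979). Here we repeat it after every block.

*Proof.* **Step 1: Deletion.** Call a law on $\mathbb R$ *lazy* if it is symmetric and has mass at least $1/2$ at $0$. Its characteristic function takes values in $[0,1]$, and increases when more mass is moved symmetrically to $0$. For lazy $\mu$ and $0\le k\le R$, put
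$$\Lambda_k(t,\mu)=\mathbf E\cos\big(t\langle b,B_R\cdots B_{k+1}v\rangle\big),$$
where $v\sim\mu^{\otimes n}$ is independent of the blocks. Given the blocks, this is a product of values of the characteristic function of $\mu$. So $\Lambda_k$ has the same two properties.

Call a lazy law $\mu$ *standard* if it has variance $1/n$ and is supported on $\{s:ms^2\le4\}$. Put $\sigma(\mu)=mn\int s^4\,d\mu$.

For lazy $\nu$, let $\kappa(\nu)=n\int s^2\,\mathbf 1\{ms^2\le1\}\,d\nu$. If $\kappa(\nu)\ge1/4$, let $\nu^\sharp$ be the law of $2\xi s\,\mathbf 1\{ms^2\le1\}$, where $s\sim\nu$ and $\xi$ is an independent Bernoulli variable with mean $1/(4\kappa(\nu))$. Then $\nu^\sharp$ is standard, and
$$\Lambda_k(t,\nu)\le\Lambda_k(t/2,\nu^\sharp). \tag{12}$$

**Step 2: The cost of deletion.** Let $z$ be the output of a masked layer. Given the input of that layer, the coordinates of $z$ are i.i.d. with a lazy law $\nu$. Define
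$$\mathrm{cost}(z)=\mathbf P\big(\kappa(\nu)<\tfrac14\big)+\mathbf E\big[\sigma(\nu^\sharp);\ \kappa(\nu)\ge\tfrac14\big].$$
When $\kappa(\nu)<1/4$, Markov's inequality shows that $\sum_iz_i^2\mathbf 1\{mz_i^2\le1\}<1/2$ with conditional probability at least $1/2$. Also, $\sigma(\nu^\sharp)\le32n\int\omega_m(s^2)\,d\nu$. Therefore
$$\mathrm{cost}(z)\le2\,\mathbf P\big(\|z\|^2<\tfrac34\big)+C\,\mathbf E\sum_i\omega_m(z_i^2). \tag{13}$$
Since $(B_{0,\ell_k}w)_i^2\le2t_{\ell_k,i}$, it follows from (9) and (10) that
$$\mathrm{cost}(B_{0,\ell_k}w)\le C\delta. \tag{14}$$

Now let $\mu$ be standard and $v\sim\mu^{\otimes n}$. Write $\sigma=\sigma(\mu)$, $B=B_k$ and $d=d(B_k)$. We claim that
$$\mathrm{cost}(Bv)\le Cd\,(1+\sigma/\eta)\le Cd+\sigma. \tag{15}$$
The second inequality holds because $\delta/\eta$ is small. To prove the first, we bound the two terms of (13).

For the last term, put $z=Bv$ and $\tilde z=\tilde Bv$. Then
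$$\omega_m(z_i^2)\le16m\tilde z_i^4+4(z_i-\tilde z_i)^2,\qquad \mathbf E[\tilde z_i^4\mid B]\le\frac{\sigma}{mn}\sum_j\tilde B_{ij}^4+\frac{3\tilde Q_i^2}{n^2}.$$
By (11), we obtain $\mathbf E\sum_i\omega_m(z_i^2)\le Cd(1+\sigma/\eta)$.

For the other term, let $B'$ be $B$ with the columns for which $mP_j>n$ set to zero. Then $\mathbf E\|B-B'\|_F^2\le nd$, and the squared column norms $P_j'$ of $B'$ satisfy $\mathbf E\sum_j(P'_j)^2\le n^2d/m$. Given $B$, the variable $\|B'v\|^2$ has mean $\|B'\|_F^2/n$ and variance at most
$$\frac\sigma{mn}\sum_j(P_j')^2+2\|B^TB/n\|_F^2.$$
Apply (8), (9), Markov's inequality, and Chebyshev's inequality given $B$. Outside an event of probability $Cd(1+\sigma/\eta)$, we have
$$\|B'\|_F^2/n\ge0.95,\qquad \|B'v\|^2\ge0.9,\qquad \|(B-B')v\|\le0.05.$$
These imply $\|Bv\|^2\ge3/4$, which proves (15).

**Step 3: Iteration.** Let $T^2=\eta/(4C_0\delta)\ge32\ln n$. We show by downward induction on $k$ that, for standard $\mu$ and $s=2^{k-R}t$ with $|s|\le T$,
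$$\Lambda_k(t,\mu)\le e^{-s^2/8}+\sigma(\mu)+C\sum_{k<j\le R}d(B_j). \tag{16}$$

Let $k=R$. A coordinate with $b_j^2\le C_0\delta n/m$ has $|sb_jv_j|\le1$, so its factor in $\Lambda_R$ is at most $1-s^2b_j^2/(4n)$. Since $b$ is spread, the product is at most $e^{-s^2/8}$.

For the induction step, write $\Lambda_{k-1}(t,\mu)=\mathbf E\Lambda_k(t,\nu)$, where $\nu$ is the random law attached to $B_kv$ in Step 2. Use $\Lambda_k\le1$ when $\kappa(\nu)<1/4$, and use (12) and (16) otherwise. The terms that depend on $\nu$ add up to $\mathrm{cost}(B_kv)$, so (15) completes the step.

The same step, applied to $B_{0,\ell_k}w$ with (14) in place of (15), gives
$$\mathbf E\cos\big(t\langle b,B_{0,\ell_R}w\rangle\big)\le e^{-s^2/8}+C\delta,\qquad s=2^{k-1-R}t,$$
for any $0\le k\le R$ with $|s|\le T$. If $|t|\le2T$, take $k=R$. Otherwise, since $|t|\le2^R$, some $k$ gives $T/2\le|s|\le T$, and then $e^{-s^2/8}\le1/n\le\delta$. Nonnegativity follows from Step 1. ∎

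### 3.6 Finding the Sign Changes – Proof of Proposition 2

Choose orthonormal $w_1,w_2$ so that $x$ and $y$ are $w_1\cos\frac\theta2\pm w_2\sin\frac\theta2$. Fix a spread vector $b$ with $\|b\|^2=n$, and put $Z_i=\langle b,B_{0,\ell_R}w_i\rangle$. Then $\mathbf EZ_i^2=1$. The characteristic function $\chi$ of $(Z_1,Z_2)$ is nonnegative everywhere, by Step 1 above. By Lemma 5, $\chi(\xi)\le e^{-\|\xi\|^2/32}+C\delta$ for $\|\xi\|\le n^2$.

Let $h$ be a small constant and $r=h\theta/4$. Let $F(s)=\sin^2(s/2)/(s/2)^2$, which is the Fourier transform of $\max\{1-|\cdot|,0\}$. We have $\chi(s,0)\ge1/2$ for $|s|\le1$, so
$$\mathbf P(|Z_1|\le r)\ge\frac r{2\pi}\int F(rs)\,\chi(s,0)\,ds\ge cr.$$
In the other direction, as in Esseen (1966),
$$\mathbf P(|Z_1|\le r,\ |Z_2|\le h)\le C\,\mathbf E\big[F(Z_1/r)F(Z_2/h)\big]\le Crh\int_{|\xi_1|\le1/r,\ |\xi_2|\le1/h}\chi\le C(rh+\delta).$$
Choose $h$ small, and then $c_1$ small. We obtain $\mathbf P(|Z_1|\le r,\ |Z_2|>h)\ge c\theta$. On this event,
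$$\langle b,B_{0,\ell_R}x\rangle\langle b,B_{0,\ell_R}y\rangle=Z_1^2\cos^2\tfrac\theta2-Z_2^2\sin^2\tfrac\theta2\le-\Big(\frac1{\pi^2}-\frac1{16}\Big)h^2\theta^2.$$

By scaling, for any spread $b$, the negative part of this product has mean at least $c\theta^3\|b\|^2/n$. Now take $\ell=\ell_{2R}$ and condition on $B_{2R}\cdots B_{R+1}$. Summing over its $n$ rows and applying Lemma 4 completes the proof. ∎

## 4 An Initialization that Attains the Bound

### 4.1 Mean and Variance over One Stage

Let $1\le r\le1/p$, with $r$ an integer. An *$(r,p)$-stage* consists of the first $r$ layers of the following list:

1. one Gaussian layer;
2. one layer whose weights equal $\pm p^{-1/2}$ with probability $p/n$ each, and $0$ otherwise;
3. further layers whose weights equal $\pm1$ with probability $1/n$ each, and $0$ otherwise.

All of these weights have variance $2/n$. The second layer leaves about $pn$ neurons active, and the later layers mostly copy their values. Put $\nu=r/(np)$ and
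$$\Phi(\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi(1-\cos\theta)}.$$
On $(0,\pi]$ we have $\Phi(\theta)\asymp\theta$ and $\Phi(\theta)\le1/2$. Near zero, $\Phi(\theta)\sim\frac2{3\pi}\theta$, which is the drift in (1). The next result says that a whole stage acts like a single Gaussian layer of width $1/\nu$.

**Proposition 3.** *Suppose that $\nu\le1$. Let $x,y$ be unit vectors at angle $\theta>0$, and put $\Delta=\|x-y\|^2$. Their images under an $(r,p)$-stage satisfy*
$$\|x'\|^2=1+\zeta_1,\qquad\|y'\|^2=1+\zeta_2,\qquad\|x'-y'\|^2=\Delta\,\big(1+\zeta_3-\Phi(\theta)-\Xi\big),$$
*where:*

*(i) the $\zeta_i$ have mean zero, and $S:=\zeta_1^2+\zeta_2^2+\zeta_3^2+(\zeta_1-\zeta_2)^2/\Delta$ has mean at most $C\nu$;*

*(ii) $\Xi\ge0$, with $\Xi=0$ if $r=1$, and there is an event $\mathcal E$ with $\mathbf P(\mathcal E^c)\le\nu$ and $\mathbf E[\Xi;\mathcal E]\le Crp\,\theta$.*

The two parts are proved in Appendices A.2 and A.3.

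### 4.2 Chaining the Stages – Proof of Theorem 2

Assume that $\theta_0>0$. Let $\Gamma$ be a large integer depending on $\varepsilon$, and let $L\le n/\Gamma$. Put $K=\lceil\Gamma L^2/n\rceil$ and $r=\lceil L/K\rceil$.

The network consists of $\Gamma K$ Gaussian layers, followed by $K$ stages of type $(r,1/r)$, and is cut off at depth $L$. We regard each of the initial Gaussian layers as a $(1,1)$-stage. The values of $\nu$ over all stages sum to at most
$$L/n+Kr^2/n\le7/\Gamma.$$

Apply Proposition 3 to stage $k=0,1,\dots$, conditionally on the past and with normalized inputs. Let $\vartheta_k$ be the angle entering that stage, and index the other quantities by $k$. Set them to zero, and take $\mathcal E_k$ to be the sure event, once a signal or the angle vanishes.

Fix a small absolute constant $c_0$. By the inequalities of Doob and Markov, the following hold with probability at least $1-C/\Gamma$:

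- $\sum_kS_k\le c_0$;
- all partial sums of each sequence $(\zeta_{i,k})_k$ lie in $[-c_0,c_0]$;
- every $\mathcal E_k$ occurs.

We work on this event. Normalizing the outputs $x',y'$ of stage $k$ gives
$$\Delta_{k+1}=\frac{\|x'-y'\|^2-(\|x'\|-\|y'\|)^2}{\|x'\|\,\|y'\|}.$$
If $\Xi_k\le1/4$, taking logarithms yields
$$\ln\Delta_{k+1}=\ln\Delta_k-\Phi_k+\zeta_{3,k}-\tfrac12(\zeta_{1,k}+\zeta_{2,k})+O(S_k),$$
where $\Phi_k$ lies between $\frac12$ and $3$ times $\Phi(\vartheta_k)+\Xi_k$. Hence, as long as $\Xi_j\le1/4$ for all $j<k$,
$$\frac1{\vartheta_k}\asymp w_k:=\frac1{\theta_0}\exp\Big(\frac12\sum_{j<k}\Phi_j\Big). \tag{17}$$

In the initial Gaussian layers $\Xi_k=0$, so $w_{k+1}-w_k\asymp w_k\vartheta_k\asymp1$. Thus $w_k\asymp1/\theta_0+k$ there. Since $w_k$ is increasing, every later stage has $\vartheta_k\le C_1/(\Gamma K)$ for as long as (17) holds, where $C_1$ is absolute.

By Proposition 3(ii), the sum
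$$\sum_k\Xi_k\,\mathbf 1\{\mathcal E_k,\ \vartheta_k\le C_1/(\Gamma K)\}$$
has mean at most $C/\Gamma$. Outside another event of probability $C/\Gamma$, it is at most $1/4$. By induction, (17) then holds throughout, and $\sum_k\Xi_k\le1/4$. The later stages therefore add only $O(1)$ to $\sum_k\Phi_k$, so
$$\frac1{\theta_L}\le C\Big(\frac1{\theta_0}+\Gamma K\Big)\le C\Gamma^2\max\Big\{\frac1{\theta_0},\frac{L^2}n\Big\}.$$
Finally, $|\ln\|\varphi_\alpha^L\|^2|=|\sum_k\ln(1+\zeta_{1,k})|\le2c_0$, and likewise for $\beta$. Taking $\Gamma\ge C/\varepsilon$ completes the proof. ∎

## Appendix A.

### A.1 The Martingale Estimate – Proof of Lemma 2

The sequence $X_k$ is a nonnegative martingale. Let $\tau$ be the first $k$ with $X_k>2$. Convexity gives $\mathbf E\,\omega(X_{\tau\wedge N}-\bar X)\le\mathcal V$. Since $\omega(X-\bar X)\ge X/4$ for $X>2$, we get
$$\mathbf E[X_k;\tau\le k]=\mathbf E[X_\tau;\tau\le k]\le4\mathcal V,\qquad\mathbf P(\tau\le N)\le2\mathcal V.$$
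We claim that
$$q:=\sum_{k=1}^N\mathbf E\Big[\sum_i\omega(t_{k,i});\ \tau\ge k\Big]\le C\mathcal V.$$

Let $\psi(s)=e^{-s}-1+s$. Then $\psi\ge\omega/2$ on $\mathbb R$, and $\psi\le2\omega$ on $[-1,\infty)$. Condition on the past, on the event $\{\tau\ge k\}$. Write $t=t_{k,1}$, and let $\bar t=X_{k-1}/n$ be its mean.

Because $t=0$ with probability at least $1/2$, we have $\omega(\bar t)\le2\,\mathbf E\,\omega(t-\bar t)$. Hence $\mathbf E\,\omega(t)\le6\,\mathbf E\,\omega(t-\bar t)$, and
$$\mathbf Ee^{-X_k}=e^{-X_{k-1}}\big(1+\mathbf E\,\psi(t-\bar t)\big)^n\ge e^{-X_{k-1}}+\frac{e^{-2}}{12}\,n\,\mathbf E\,\omega(t).$$
Sum over $k$, and use $\mathbf Ee^{-X_0}\ge e^{-\bar X}$. This gives
$$\frac{e^{-2}}{12}\,q\le\mathbf Ee^{-X_{\tau\wedge N}}-e^{-\bar X}=e^{-\bar X}\,\mathbf E\,\psi(X_{\tau\wedge N}-\bar X)\le2\mathcal V,$$
which proves the claim.

For (i), use $\omega_m(t_{k,i})\le3m\,\omega(t_{k,i})$ on $\{\tau>k\}$, and $\sum_i\omega_m(t_{k,i})\le X_k$ otherwise. The average over $I$ is at most $3q+4\mathcal V$.

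For (ii), each increment of $V_k^TV_k$ is a centred sum of conditionally independent rank-one matrices, with Frobenius norms $t_{k,i}$. Split these according to whether $t_{k,i}\le1$. After subtracting its initial value, the stopped martingale becomes $M'+M''$, with $\mathbf E\|M'\|_F^2\le2q$ and $\mathbf E\|M''\|_F\le4q$. Now use
$$\min\{1,\|M'+M''\|_F^2\}\le2\|M'\|_F^2+2\|M''\|_F$$
together with the bound on $\mathbf P(\tau\le N)$. ∎

### A.2 Fourth Moments – Proof of Proposition 3(i)

Let $x_\ell,y_\ell$ be the signals inside the stage, and let $u_\ell=x_\ell-y_\ell$. By (3), $\|x_\ell\|^2$ and $\|y_\ell\|^2$ are martingales, so $\zeta_1$ and $\zeta_2$ have mean zero.

The predictable decrease of $\|u_\ell\|^2$ in layer $\ell$ is the conditional mean of $\sum_i(z_i\hat z_i)_-$. In the Gaussian layer, the kernel of Cho and Saul (2009) shows that it equals
$$\frac2\pi(\sin\theta-\theta\cos\theta)=\Delta\,\Phi(\theta).$$
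This is at most $\Delta/2$, because $(z\hat z)_-\le(z-\hat z)^2/4$. Define $\Delta\Xi$ as the total predictable decrease in the remaining layers, and $\Delta\zeta_3$ as the martingale part.

We have $|\varphi(z)-\varphi(\hat z)|^4+|\varphi(-z)-\varphi(-\hat z)|^4\le|z-\hat z|^4$. By symmetry,
$$\mathbf E\|u_\ell\|_4^4\le\gamma_\ell\,\mathbf E\|u_{\ell-1}\|_4^4+\frac6n\,\mathbf E\|u_{\ell-1}\|^4,$$
where $\gamma_1=0$, $\gamma_2=1/p$, and $\gamma_\ell=1$ for $\ell\ge3$. Since $r\le1/p$, this gives
$$\mathbf E\|u_\ell\|_4^4\le\frac{12}{np}\max_{k<\ell}\mathbf E\|u_k\|^4.$$

The neurons of a layer are conditionally independent, so $\mathbf E\|u_\ell\|^4\le\mathbf E\|u_{\ell-1}\|^4+\mathbf E\|u_\ell\|_4^4$. Hence $\mathbf E\|u_\ell\|^4\le e^{12\nu}\Delta^2$, and
$$\Delta^2\,\mathbf E\zeta_3^2\le\sum_{\ell=1}^r\mathbf E\|u_\ell\|_4^4\le C\nu\Delta^2.$$
The same argument with one input set to zero bounds $\sum_\ell\mathbf E\|x_\ell\|_4^4$, $\sum_\ell\mathbf E\|y_\ell\|_4^4$, $\mathbf E\zeta_1^2$ and $\mathbf E\zeta_2^2$ by $C\nu$. Finally, by the Cauchy–Schwarz inequality,
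$$\mathbf E(\zeta_1-\zeta_2)^2\le\sum_{\ell,i}\mathbf E\big[u_{\ell,i}^2(x_{\ell,i}+y_{\ell,i})^2\big]\le C\nu\Delta.\qquad∎$$

### A.3 Counting Collisions – Proof of Proposition 3(ii)

Realize the first-layer pre-activations as the values of $\sqrt{2/n}\,\rho_j\cos(t-\phi_j)$ at $t=0$ and $t=\theta$. Here $\rho_j^2\sim\chi^2_2$, the phases $\phi_j$ are uniform, and all of these variables are independent. Letting $t$ run over the circle makes every neuron a function of $t$. We drop the factors $\sqrt{2/n}$ and $p^{-1/2}$, and restore their squared product $2/(np)$ at the end.

Give neuron $j$ of the first layer the label $h_j=2+\rho_j$. The *parents* of a later neuron are the neurons of positive label that feed it through a nonzero weight. Its label is defined as follows.

- If no parent has a positive weight, the label is $0$. The neuron is then identically zero.
- If there is exactly one parent, with positive weight, the neuron copies that parent and its label.
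- Otherwise the neuron is a *collision*, and its label is three times the sum of its parents' labels.

By induction, a neuron with label $h>0$ is $h$-Lipschitz in $t$. It also has at most $h$ break points, between which it is a linear combination of $\cos t$ and $\sin t$. Indeed, at a collision we take the break points of the parents and add the isolated zeros of the pre-activation. There are at most two such zeros on each arc.

In layers $\ell\ge2$, the inequality $z_i\hat z_i<0$ can hold only at a collision with a break point in $[0,\theta]$. In that case $|z_i\hat z_i|\le h_i^2\theta^2$. A common rotation of the phases preserves their law and all labels, and it rotates the break points. Given the $\rho_j$ and the later weights, a break point of neuron $i$ therefore lies in $[0,\theta]$ with probability at most $h_i\theta$. So the conditional mean of $\sum_i(z_i\hat z_i)_-$ in layer $\ell$ is at most $\theta^3U_\ell^*$, where $U^*_\ell$ is the sum of $h_i^3$ over the collisions of that layer.

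Let $U_\ell=\sum_ih_i^3$, and let $N_\ell$ count the positive labels in layer $\ell$. Let $q$ be the probability that a weight is nonzero, so $q=2p/n$ in layer 2 and $q=2/n$ afterwards. The cube of a sum of $k$ labels is at most $k^2$ times the sum of their cubes. Condition on the earlier layers, and let $Y\sim\mathrm{Bin}(N_{\ell-1},q)$, which has mean at most 2. Then
$$\mathbf EU^*_\ell\le27\,nq\,U_{\ell-1}\,\mathbf E[(1+Y)^2;Y\ge1]\le Cnq^2N_{\ell-1}U_{\ell-1},\qquad\mathbf E[U_\ell-U_\ell^*]\le\frac{nq}2\,U_{\ell-1}.$$

Let $\mathcal E^\ell$ be the event that $N_k\le2pn$ for $2\le k\le\ell$, and set $\mathcal E=\mathcal E^r$. The last display gives $\mathbf EU_2\le Cpn$ and $\mathbf EU_2^*\le Cp^2n$. Since $rp\le1$, induction then gives
$$\mathbf E[U_\ell;\mathcal E^{\ell-1}]\le(1+Cp)^r\,Cpn\le Cpn,\qquad\mathbf E[U_\ell^*;\mathcal E^{\ell-1}]\le Cp^2n.$$
The event $\mathcal E^{\ell-1}$ contains $\mathcal E$ and depends only on the weights of layers $2,\dots,\ell-1$. Restoring the scale, we obtain
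$$\mathbf E[\Xi;\mathcal E]\le\frac1\Delta\cdot\frac2{np}\cdot\theta^3\cdot Crp^2n\le Crp\,\theta.$$

It remains to bound $\mathbf P(\mathcal E^c)$. Given the past, $N_\ell$ is binomial. Its mean is at most $pn$ for $\ell=2$, and at most $N_{\ell-1}$ for $\ell\ge3$. The martingale part of this sequence thus has variance at most $rpn$. Doob's inequality gives $\mathbf P(\mathcal E^c)\le rpn/(pn)^2=\nu$. ∎

### A.4 Angles without Norms – Proof of Proposition 1

Fix the tolerance on the angle. We show by induction on $L$ that probabilities arbitrarily close to $(1-n^{-1}-2^{1-n})^L$, or larger, can be achieved. The case $L=0$ is trivial.

Take a suitable network of depth $L-1$ on $\mathbb R^n$. Place in front of it a layer with weights $\pm c_Te^{TU}$, where the sign is uniform, $U$ is uniform on $[0,1]$, and $c_T$ makes the variance $2/n$. As $T\to\infty$, the direction of $\varphi(We_j)$ converges almost surely to a coordinate vector, unless column $j$ is entirely negative. For $j=1,2$, the two limits exist and are distinct with probability at least $1-n^{-1}-2^{1-n}$.

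The desired event for the remaining layers is an open condition on the directions of their inputs. It has the same probability for every pair of distinct coordinate vectors. Fatou's lemma completes the induction. ∎
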